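# Decomposing $f$-Divergences into Precision-Recall Divergences with Tangent Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

The divergence used to fit a generative model determines how it balances sample quality against coverage of the target. Verine, Negrevergne, Pydi and Chevaleyre made this precise by writing every $f$-divergence as a weighted integral of *PR-divergences*. The shortest proofs we know of this identity expand $f$ by a Taylor formula and then exchange two integrals. In this paper, we give a proof that needs neither step. When $f$ is replaced by the maximum of finitely many of its tangent lines, the divergence becomes exactly a Riemann–Stieltjes sum for the desired integral. Taking a supremum gives the theorem. One argument covers non-smooth generators, unbounded likelihood ratios, vanishing densities and infinite divergences.

## 1. Introduction

A generative model $\widehat P$ that cannot match its target $P$ may place mass where the target has little, which costs precision. It may also miss parts of the target, which costs recall. The training loss decides how these errors are weighed. Verine et al. (2023a) describe this with a family of divergences $\mathcal D_{\lambda\text{-PR}}$, one for each point of the precision-recall curve. Their main structural theorem, in their Section 4.2, is the identity

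$$
\mathcal D_f(P\Vert\widehat P)=\int_m^M\frac1{\lambda^3}f''\!\left(\frac1\lambda\right)\mathcal D_{\lambda\text{-PR}}(P\Vert\widehat P)\,d\lambda, \tag{1}
$$

where $m$ and $M$ are the extreme values of the density ratio $\hat p/p$.

The usual route to (1) first represents the function $f$ as an integral. It then transfers that representation to $\mathcal D_f$ by the Fubini–Tonelli theorem, treating the two sides of $u=1$ separately. For finite sums, such a transfer would be plain linearity. This suggests a first question.

**Question 1.** *Can (1) be read off from an identity between finite sums?*

The weight in (1) contains a second derivative, while the definition of $\mathcal D_f$ needs only convexity. The standard treatment of general convex $f$ therefore begins by proving a generalised Taylor formula. This raises a second question.

**Question 2.** *Is there a proof in which non-smooth generators require no extra work?*

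We answer both questions through the following contributions.

- In Theorem 4.2, we show that a maximum of finitely many tangents to $f$ generates a finite combination of PR-divergences. The coefficients are the gaps between the intercepts of the tangents.
- In Theorem 4.3, we take a supremum and obtain the representation for every convex $f$ and every pair of distributions. The weight in (1) is the derivative of the intercept.

The representation itself is known, also in this generality. Our contribution is the proof, which is given in full in Appendix A.

**Notation:** $P$ and $\widehat P$ are probability measures on a measurable space $\mathcal X$. They have densities $p$ and $\hat p$ with respect to a common measure, written $dx$. We let $m$ and $M$ be the infimum and supremum of $\hat p/p\in[0,\infty]$ on $\{p+\hat p>0\}$, and we allow $m=0$ and $M=\infty$. We write $y_+=\max(y,0)$ and often omit the argument $(P\Vert\widehat P)$.

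## 2. Related works

Precision-recall curves for distributions were introduced by Sajjadi et al. (2018) and extended by Simon et al. (2019). Verine et al. (2023a) prove (1) by positing an unknown weight, integrating by parts, solving for the weight and exchanging integrals. Siry et al. (2023) relate these curves to DeGroot's statistical information, and Verine et al. (2023b) point to an equivalent of (1) in that work.

In terms of statistical information, the representation goes back to Österreicher and Feldman (1981) and Österreicher and Vajda (1993), which we cite from later accounts. Liese and Vajda (2006) derive the general form from a generalised Taylor formula, and Liese (2012) simplifies the derivation. Reid and Williamson (2011) develop the consequences for learning, and Sason and Verdú (2016, Proposition 3) restate the result with hockey-stick divergences. The most direct proofs we know are those of Hirche and Tomamichel (2023, Appendix A) for smooth $f$ and of Hiai, Mosonyi and Tomamichel (2026, Section III) for convex $f$. Both integrate a Taylor remainder. We compare our proof with this approach in Section 5.1.

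Two ideas that we use are classical. Approximating a convex function by an affine function plus a positive combination of hinges goes back to Hardy, Littlewood and Pólya (1929), and Blackwell (1951) uses it to compare binary experiments. Describing a loss by tangent lines, and its mixing weights by the variation of those lines, is familiar from proper scoring rules (Savage, 1971; Schervish, 1989). We apply these ideas directly to the divergence, so that no integral formula for $f$ is needed.

## 3. Background

### 3.1. $f$-divergences

Throughout, $f:(0,\infty)\to\mathbb R$ is convex with $f(1)=0$. We set $f(0)=\lim_{u\downarrow0}f(u)$, which is automatic for a lower semi-continuous convex generator, and $f_\infty=\lim_{u\to\infty}f(u)/u$. Either value may be $+\infty$. The $f$-divergence is

$$
\mathcal D_f(P\Vert\widehat P)=\int_{\mathcal X}\hat p\,f\!\left(\frac p{\hat p}\right)dx. \tag{2}
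$$

Where $\hat p=0$, the integrand is read as $p f_\infty$, with $0\cdot\infty=0$. The expression (2) is monotone in the generator and linear on piecewise affine generators. It vanishes for the generator $u-1$.

### 3.2. Tangent lines

Let $f'$ be the right derivative of $f$. For $\lambda>0$, we denote the tangent to $f$ at $1/\lambda$ and its intercept by

$$
\ell_\lambda(u)=f\!\left(\tfrac1\lambda\right)+f'\!\left(\tfrac1\lambda\right)\left(u-\tfrac1\lambda\right),
\qquad
W(\lambda)=\ell_\lambda(0)=f\!\left(\tfrac1\lambda\right)-\tfrac1\lambda f'\!\left(\tfrac1\lambda\right). \tag{3}
$$

By convexity, $\ell_\lambda\le f$, with equality at $1/\lambda$. In particular, the integrand in (2) is at least $f'(1)(p-\hat p)$, so $\mathcal D_f$ is well defined in $[0,\infty]$. We recall the standard fact that the tangents recover $f$.

**Proposition 3.1 (A convex function is the supremum of its tangents).** *As $\lambda$ ranges over the positive rationals, $\sup_\lambda\ell_\lambda(u)=f(u)$ for every $u\ge0$, and the slopes of the $\ell_\lambda$ have supremum $f_\infty$.*

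### 3.3. Precision, recall and the PR-divergence

For a trade-off parameter $\lambda\in(0,\infty)$, the precision is $\alpha_\lambda=\int\min(\lambda p,\hat p)\,dx$ and the recall is $\alpha_\lambda/\lambda$.

**Definition 3.2 (PR-divergence, after Verine et al., 2023a).** For $\lambda\in(0,\infty)$, the divergence $\mathcal D_{\lambda\text{-PR}}$ has generator

$$
f^{\mathrm{PR}}_\lambda(u)=\max(\lambda u,1)-\max(\lambda,1)=(\lambda u-1)_+-(\lambda-1)_+ .
$$

**Proposition 3.3 (Elementary properties).** *The map $\lambda\mapsto\mathcal D_{\lambda\text{-PR}}$ is nonnegative and $1$-Lipschitz. It vanishes for $\lambda\le m$ and for $\lambda\ge M$. Moreover, $\alpha_\lambda=\min(\lambda,1)-\mathcal D_{\lambda\text{-PR}}$.*

The last identity is due to Verine et al. (2023a). It gives (1) its meaning in terms of precision and recall, but our proof of (1) does not use it.

## 4. $f$-divergences as sums of PR-divergences

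In this section, we first answer Question 1 with an exact finite decomposition. We then pass to the supremum to answer Question 2.

### 4.1. Finitely many tangents

**Definition 4.1 (Tangent polygon).** A *grid* is a finite set $S=\{\lambda_0<\dots<\lambda_n\}\subset(0,\infty)$ that contains $1$. Its *tangent polygon* is $g_S=\max_{\lambda\in S}\ell_\lambda$.

The function $g_S$ is convex, lies below $f$, and increases when points are added to $S$. Since $1\in S$, we have $g_S(1)=0$, so $g_S$ generates a divergence.

**Theorem 4.2 (A tangent polygon gives a Riemann–Stieltjes sum).** *The function $W$ is nondecreasing. For every grid $S$, there are points $\xi_i\in[\lambda_{i-1},\lambda_i]$, depending only on $f$ and $S$, such that*

$$
\mathcal D_{g_S}(P\Vert\widehat P)=\sum_{i=1}^n\big(W(\lambda_i)-W(\lambda_{i-1})\big)\,\mathcal D_{\xi_i\text{-PR}}(P\Vert\widehat P). \tag{4}
$$

The reason is that two consecutive tangents cross between their points of contact, at some abscissa $1/\xi_i$. The polygon has a corner there, and this corner contributes a multiple of $f^{\mathrm{PR}}_{\xi_i}$.

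### 4.2. All tangents

As the grid fills $(0,\infty)$, the left side of (4) increases to $\mathcal D_f$ and the right side becomes an integral. Integrals against $dW$ below are Riemann–Stieltjes integrals, improper at $0$ and at $\infty$.

**Theorem 4.3 (Integral representation).** *For every convex $f$ with $f(1)=0$ and all $P,\widehat P$, the following equality holds in $[0,\infty]$:*

$$
\mathcal D_f(P\Vert\widehat P)=\int_m^M\mathcal D_{\lambda\text{-PR}}(P\Vert\widehat P)\,dW(\lambda). \tag{5}
$$

*If $f$ is twice differentiable on $(0,\infty)$, then $dW(\lambda)=\lambda^{-3}f''(1/\lambda)\,d\lambda$, and (5) is the identity (1).*

Table 1 evaluates (3) for common generators. Its first three rows recover the weights of Verine et al. (2023a). The last row is a case that (5) covers and (1) does not.

**Table 1.** Tangent intercepts and the resulting weights.

| Divergence | $f(u)$ | $W(\lambda)$ | $dW(\lambda)$ |
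|---|---|---|---|
| KL | $u\log u$ | $-1/\lambda$ | $d\lambda/\lambda^2$ |
| Reverse KL | $-\log u$ | $1+\log\lambda$ | $d\lambda/\lambda$ |
| Pearson $\chi^2$ | $(u-1)^2$ | $1-1/\lambda^2$ | $2\,d\lambda/\lambda^3$ |
| Total variation | $\lvert u-1\rvert/2$ | $-\frac12$ if $\lambda\le1$, and $\frac12$ otherwise | unit mass at $1$ |

## 5. Further considerations

### 5.1. Comparison with the Taylor proofs

For general convex $f$, the proof of Hiai et al. (2026) has three stages.

1. Their Lemma III.5 establishes a Taylor formula against the measure $df'$. It evaluates a double integral on each side of the base point.
2. Their Lemma III.8 extends that formula to vanishing densities, case by case. One case uses Stieltjes integration by parts.
3. Their Corollary III.16 integrates over $\mathcal X$ and exchanges the order of integration again.

To reach (1), one then identifies the two resulting families of hockey-stick divergences with rescaled PR-divergences and substitutes $t=1/\lambda$.

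Our proof replaces these steps with one telescoping sum and one monotone limit. It has no double integral, integration by parts, split at $u=1$ or change of variable. A Taylor remainder needs an interior base point because $f$ may have no tangent at $0$ or at $\infty$, and this causes the split. A polygon always has a first tangent, so a single family of hinges suffices.

If $f$ is $C^2$, the densities are positive, and the theorems of Taylor and Tonelli are quoted, the earlier argument is also only a few lines long. In that special case we save tools and case distinctions rather than length. For general convex $f$, we also dispense with the generalised Taylor formula and its extension to the boundary.

### 5.2. Discriminators with finitely many outputs

Equation (4) has a meaning for the dual objective used in adversarial training (Nowozin et al., 2016). Let $f^*(t)=\sup_{u\ge0}(tu-f(u))$.

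**Corollary 5.1 (Quantised discriminators).** *Let $S$ be a grid. Over measurable functions $T$ with values in $\{f'(1/\lambda):\lambda\in S\}$, the maximum of $\mathbb E_P[T]-\mathbb E_{\widehat P}[f^*(T)]$ equals the right side of (4).*

An optimal discriminator restricted to these $n+1$ output levels therefore scores the model through at most $n$ points of its precision-recall curve.

## 6. Conclusion

We have proved the decomposition of $f$-divergences into PR-divergences by approximating the generator from below with its tangents. Each corner of the resulting polygon contributes one PR-divergence, weighted by a gap between intercepts. These finite sums increase to the integral representation, and smoothness of $f$ serves only to write the weight as a density.

## References

- Blackwell, D. (1951). Comparison of experiments. *Proc. Second Berkeley Symposium on Mathematical Statistics and Probability*.
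- Hardy, G. H., Littlewood, J. E., and Pólya, G. (1929). Some simple inequalities satisfied by convex functions. *Messenger of Mathematics* 58.
- Hiai, F., Mosonyi, M., and Tomamichel, M. (2026). Hockey stick $f$-divergences. arXiv:2607.08760.
- Hirche, C. and Tomamichel, M. (2023). Quantum Rényi and $f$-divergences from integral representations. arXiv:2306.12343.
- Liese, F. (2012). $\phi$-divergences, sufficiency, Bayes sufficiency, and deficiency. *Kybernetika* 48(4), 690–713.
- Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory. *IEEE Trans. Inf. Theory* 52.
- Nowozin, S., Cseke, B., and Tomioka, R. (2016). $f$-GAN: Training generative neural samplers using variational divergence minimization. arXiv:1606.00709.
- Österreicher, F. and Feldman, D. (1981). Divergenzen von Wahrscheinlichkeitsverteilungen – integralgeometrisch betrachtet. *Acta Math. Acad. Sci. Hungar.* 37.
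- Österreicher, F. and Vajda, I. (1993). Statistical information and discrimination. *IEEE Trans. Inf. Theory* 39.
- Reid, M. D. and Williamson, R. C. (2011). Information, divergence and risk for binary experiments. *JMLR* 12, 731–817.
- Rudin, W. (1987). *Real and Complex Analysis*, 3rd edition. McGraw-Hill.
- Sajjadi, M. S. M., Bachem, O., Lucic, M., Bousquet, O., and Gelly, S. (2018). Assessing generative models via precision and recall. *NeurIPS*.
- Sason, I. and Verdú, S. (2016). $f$-divergence inequalities. *IEEE Trans. Inf. Theory* 62. arXiv:1508.00335.
- Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.* 66.
- Schervish, M. J. (1989). A general method for comparing probability assessors. *Ann. Statist.* 17.
- Simon, L., Webster, R., and Rabin, J. (2019). Revisiting precision and recall definition for generative model evaluation. arXiv:1905.05441.
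- Siry, R., Webster, R., Simon, L., and Rabin, J. (2023). On the theoretical equivalence of several trade-off curves assessing statistical proximity. *JMLR* 24. arXiv:2006.11809.
- Verine, A., Negrevergne, B., Pydi, M. S., and Chevaleyre, Y. (2023a). Training normalizing flows with the precision-recall divergence. arXiv:2302.00628.
- Verine, A., Negrevergne, B., Pydi, M. S., and Chevaleyre, Y. (2023b). Precision-recall divergence optimization for generative modeling with GANs and normalizing flows. *NeurIPS*. arXiv:2305.18910.

## Appendix A. Proofs

Sections A.1 and A.2 contain the main argument. Sections A.3 and A.4 verify the two background propositions from the definitions.

### A.1. Proof of Theorem 4.2

Each tangent lies below $f$ and touches it at its point of contact. Hence the affine function $\ell_{\lambda_{i-1}}-\ell_{\lambda_i}$ is nonpositive at $1/\lambda_i$ and nonnegative at the larger point $1/\lambda_{i-1}$. It therefore has nonnegative slope and a zero $1/\xi_i$ with $\xi_i\in[\lambda_{i-1},\lambda_i]$:

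$$
\ell_{\lambda_{i-1}}(u)-\ell_{\lambda_i}(u)=c_i(\xi_iu-1),\qquad c_i\ge0 .
$$

Setting $u=0$ gives $c_i=W(\lambda_i)-W(\lambda_{i-1})$. Since the grid is arbitrary, $W$ is nondecreasing.

Fix $u\ge0$. The numbers $\xi_iu-1$ are nondecreasing in $i$, so the sequence $\ell_{\lambda_0}(u),\dots,\ell_{\lambda_n}(u)$ first rises and then falls, where either phase may be empty. Its maximum is its last term plus its total descent:

$$
g_S(u)=\ell_{\lambda_n}(u)+\sum_{i=1}^nc_i(\xi_iu-1)_+ .
$$

Subtracting the same identity at $u=1$, where $g_S(1)=0$, gives

$$
g_S(u)=f'(1/\lambda_n)\,(u-1)+\sum_{i=1}^nc_i\,f^{\mathrm{PR}}_{\xi_i}(u).
$$

Insert this into (2). The first term integrates to zero, and the sum gives (4). $\qquad\blacksquare$

### A.2. Proof of Theorem 4.3

We take the supremum over all grids on both sides of (4).

*Left side.* Every grid satisfies $\mathcal D_{g_S}\le\mathcal D_f$. Choose increasing grids whose union is the set of positive rationals. By Proposition 3.1, the integrable functions $\hat p\,g_S(p/\hat p)$ increase pointwise to $\hat p\,f(p/\hat p)$, including where a density vanishes. Monotone convergence gives

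$$
\sup_S\mathcal D_{g_S}=\mathcal D_f .
$$

*Right side.* Fix the endpoints $\lambda_0=a$ and $\lambda_n=b$. The right side of (4) is then a Riemann–Stieltjes sum for $\int_a^b\mathcal D_{\lambda\text{-PR}}\,dW$. The integrand is continuous and $W$ is monotone, so these sums converge to the integral as the mesh tends to zero. They also increase under refinement, because $g_S$ does. Their supremum is therefore the integral. Taking the supremum over $0<a\le1\le b<\infty$ gives

$$
\sup_S\mathcal D_{g_S}=\int_0^\infty\mathcal D_{\lambda\text{-PR}}\,dW(\lambda).
$$

The integrand vanishes outside $(m,M)$ by Proposition 3.3. This proves (5).

*The weight.* If $f$ is twice differentiable, differentiating (3) gives

$$
W'(\lambda)=-\frac{f'(1/\lambda)}{\lambda^2}+\frac{f'(1/\lambda)}{\lambda^2}+\frac{f''(1/\lambda)}{\lambda^3}=\frac{f''(1/\lambda)}{\lambda^3},
$$

and $dW=W'\,d\lambda$ turns (5) into (1). $\qquad\blacksquare$

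The last step does not require $f''$ to be continuous. The derivative of the monotone function $W$ is locally integrable, and a function that is differentiable everywhere on a compact interval, with integrable derivative, is an indefinite integral of that derivative (Rudin, 1987, Theorem 7.21).

### A.3. Proof of Proposition 3.1

Fix $u\ge0$. For rational $s\in(u,u+1)$, monotonicity of $f'$ gives

$$
f(u)\ge\ell_{1/s}(u)=f(s)-f'(s)(s-u)\ge f(s)-f'(u+1)(s-u).
$$

The last expression tends to $f(u)$ as $s\downarrow u$. For the slopes, $\ell_{1/s}\le f$ gives $f'(s)\le f_\infty$ for every $s>0$. For $s>1$, convexity gives $f'(s)\ge f(s)/(s-1)$, which tends to $f_\infty$ as $s\to\infty$. $\qquad\blacksquare$

### A.4. Proof of Proposition 3.3

By (2),

$$
\mathcal D_{\lambda\text{-PR}}=\int\max(\lambda p,\hat p)\,dx-\max\left(\int\lambda p\,dx,\int\hat p\,dx\right).
$$

This is nonnegative. It is zero when one of $\lambda p$ and $\hat p$ dominates the other, which happens for $\lambda\le m$ and for $\lambda\ge M$. Both terms are nondecreasing and $1$-Lipschitz in $\lambda$, so their difference is $1$-Lipschitz. Applying $\max(y,z)=y+z-\min(y,z)$ to both terms gives $\mathcal D_{\lambda\text{-PR}}=\min(\lambda,1)-\alpha_\lambda$. $\qquad\blacksquare$

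### A.5. Proof of Corollary 5.1

Let $t_i=f'(1/\lambda_i)$. Since $\ell_{\lambda_i}$ is a supporting line of slope $t_i$, we have $\ell_{\lambda_i}(u)=t_iu-f^*(t_i)$. The objective equals $\int\big(Tp-f^*(T)\hat p\big)\,dx$. It is maximised by choosing, at each point, the first index $i$ that maximises $t_ip-f^*(t_i)\hat p$. This choice is measurable and makes the integrand equal to $\hat p\,g_S(p/\hat p)$. The maximum is therefore $\mathcal D_{g_S}$, and (4) applies. $\qquad\blacksquare$
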